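\documentclass{ifacconf}

\usepackage{amsmath,amssymb}
\usepackage{mathtools}
\usepackage{natbib}

\newcommand{\Gcal}{{\mathcal{G}}}
\newcommand{\Vcal}{{\mathcal{V}}}
\newcommand{\Ecal}{{\mathcal{E}}}
\newcommand{\Fcal}{{\mathcal{F}}}
\newcommand{\Qcal}{{\mathcal{Q}}}
\newcommand{\Bcal}{{\mathcal{B}}}
\newcommand{\Ccal}{{\mathcal{C}}}
\newcommand{\Dcal}{{\mathcal{D}}}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\QQ}{{\mathbb{Q}}}
\newcommand{\CC}{{\mathbb{C}}}
\newcommand{\be}{{\mathbf{e}}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\image}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}

\title{One Agent Hears the Graph and Shape of a Minimally Rigid Planar Formation with Generic Positions and Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how much of a distance-based formation can be inferred from the input-output behavior of one agent. We consider planar formations under the gradient law with a positive gain on each link, linearized at the target, and we actuate and measure a single arbitrary agent. We prove that if the formation is minimally rigid and its positions and gains are generic, then the resulting $2\times2$ transfer matrix determines the number of agents, the graph, the target configuration and all gains, up to relabeling, translation and one unavoidable scale factor. Uniqueness is global. It holds among all connected planar formations with no more links, whether or not they are rigid or generic. Under the same assumptions, the motion of the agent after one impulse suffices, for all but finitely many impulse directions. The proof shows that the map from parameters to responses has no folds, and uses this to carry a competing formation to a regime in which the links are heard one at a time. We also show that uniqueness can fail for a single scalar channel, for dense graphs and for non-generic parameters.
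\end{abstract}

\begin{keyword}
Multi-agent systems, Formation control, Rigidity theory, Network identifiability, Inverse spectral problems.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Distance-based formation control lets a team of vehicles hold a geometric pattern using only relative measurements between neighbors \citep{oh2015}. In the usual design each agent descends the gradient of its distance errors. The pattern is then locally stable whenever the underlying framework is infinitesimally rigid \citep{krick2009}. Minimally rigid frameworks achieve this with the fewest links, and they are the standard setting of the planar theory.

An input-output theory of these systems was begun by \citet{casspi2025}. They actuate one agent, linearize at the target, and describe the modes that the input cannot excite. A sequel locates the steady-state transmission zeros \citep{casspi2026}. Both works deduce features of the response from the geometry, which raises the converse question. If one drone is pushed and only its own motion is recorded, how much of the formation stays hidden? Can two different graphs, or two different shapes, respond in exactly the same way? This is the question of \citet{kac1966}, posed for a formation and a single listener. Its answer says both what an agent can learn about its team and what an intruder can learn from one member.

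The closest results that we know of assume more about the network or use different data. A chain of masses and springs on a line is determined by its response at one end \citep{gladwell2004}. A metric graph with incommensurate lengths is determined by its infinitely many eigenvalues \citep{gutkin2001}. For spring networks of known graph and geometry, \citet{guevara2018} show that local uniqueness of the spring constants at one point implies local uniqueness almost everywhere. In network identification, one probed node reveals the number of agents \citep{delabays2020}, while the couplings have been recovered using a zero forcing set \citep{vanwaarde2018} or all agents \citep{sharf2019}. In rigidity theory, the unlabeled edge lengths of a generic \emph{globally} rigid framework determine its graph and shape \citep{gortler2019,garamvolgyi2022}. A generic minimally rigid planar framework with four or more nodes is never globally rigid \citep{hendrickson1992}. Even its graph and all its edge lengths leave its shape ambiguous.

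This paper makes two contributions. The first is a global uniqueness theorem. For a minimally rigid planar formation with generic positions and gains, the transfer matrix at any one agent determines the entire formation, up to relabeling, translation and scale, among all connected planar formations with no more links (Theorem~\ref{thm:main}). The second concerns the data required. One impulse in almost any direction suffices if both coordinates of the agent are recorded, whereas the coordinate along the impulse can be consistent with every minimally rigid graph on the same number of nodes. These statements concern exact data. Because the gains must be generic, the theorem does not cover the equal gains used by \citet{casspi2025}.

The proof rests on a simple picture. When the gains have widely separated sizes, each link governs one mode, and two formations can be compared link by link. The difficulty is to reach this regime, because a competing formation could cease to be real while the gains are deformed. We rule this out by showing that the map from parameters to responses is an immersion outside a set of codimension two. The transfer of polynomial identities between generic points is an idea of \citet{connelly2005}. The use of a proper real map away from a set of codimension two is in the spirit of \citet{gortler2010}.

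Section 2 collects facts on rigidity and generic points, and Section 3 states the inverse problem. Section 4 proves the uniqueness theorem. Section 5 treats impulse experiments and the limits of the result, and ends with a case study.

\paragraph*{Notations} The standard basis vectors are $\be_j$, and $J$ is the planar rotation by $\pi/2$. We write $[k]=\{1,\dots,k\}$, and $S+f$ and $S-f$ for adding and removing one element. For vectors $q$ and $\omega$ indexed by links, $q^S=\prod_{e\in S}q_e$ and $\omega(S)=\sum_{e\in S}\omega_e$. The orthogonal complement of $W$ in $V$ is $V\ominus W$. For positive sequences, $a\asymp b$ means that $a/b$ and $b/a$ are bounded. Primes mark the objects of a second formation.

\section{Preliminaries}

We recall the standard facts used in the proofs.

\subsection{Rigidity of Graphs}

A planar \emph{framework} $(\Gcal,p)$ consists of a simple connected graph $\Gcal=(\Vcal,\Ecal)$ with $n$ nodes and $m$ links, and a configuration $p\in\RR^{2n}$. Orient each link $e=(j,\ell)$ arbitrarily and put $b_e=\be_j-\be_\ell$ and $z_e=p_j-p_\ell$. The \emph{rigidity matrix} $R(p)$ has rows $(b_e\otimes z_e)^\top$. The framework is \emph{infinitesimally rigid} if $\rank R(p)=2n-3$, in which case $\ker R(p)$ is spanned by the translations and a rotation. It is \emph{minimally rigid} if in addition $m=2n-3$, and we then call $\Gcal$ minimally rigid as well. We use three classical facts \citep{laman1970,nashwilliams1964,lovasz1982,whiteley1996}.
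\begin{enumerate}
\item[(R1)] If the rows of $R(p)$ are independent, then $m\le2n-3$, and $\Ecal$ is the disjoint union of a spanning tree and a forest.
\item[(R2)] Let $\Gcal$ be minimally rigid, $n\ge3$ and $f\in\Ecal$. Then $\Gcal-f$ is connected, and $\Ecal-f$ is a disjoint union $T_1\cup T_2$ such that $T_1+f$ and $T_2+f$ are spanning trees.
\item[(R3)] If $(\Gcal,p)$ is infinitesimally rigid and every link of $(\Gcal,p')$ is parallel to the same link of $(\Gcal,p)$, then $p'_j=\alpha p_j+\xi$ for some $\alpha\in\RR$ and $\xi\in\RR^2$.
\end{enumerate}

\subsection{Generic Points}

A real vector is \emph{generic} if its coordinates are algebraically independent over $\QQ$. Almost every vector is generic. A rational function over $\QQ$ that vanishes at a generic point vanishes identically. At a generic point, the rank of the differential of a rational map over $\QQ$ equals the transcendence degree of its value.

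Let $x$ be generic, and let $x'$ be real and algebraic over $\QQ(x)$. Applying the implicit function theorem to a primitive element gives a real analytic germ $\psi$, with $\psi(x)=x'$, whose graph satisfies every polynomial relation over $\QQ$ that $(x,x')$ satisfies. We call $\psi$ the \emph{branch} through $(x,x')$. Suppose that a pair $(\hat x,\hat x')$ satisfies these relations and that $\hat x$ is generic. Then it satisfies no further relations, because every nonzero ideal of the domain $\QQ[x,x']$ meets $\QQ[x]$ nontrivially. We call two such pairs \emph{conjugate}.

We also use the dimension theory of semialgebraic sets \citep{bochnak1998}. In particular, a connected semialgebraic manifold stays path connected when a closed semialgebraic subset of codimension at least two is removed.

\section{Problem Formulation}

A \emph{formation} is a tuple $\Fcal=(\Gcal,p^*,\kappa,i)$. Here $(\Gcal,p^*)$ is a planar framework, $\kappa_e>0$ is the gain of link $e$, and $i$ is the actuated agent. With $r_e(p)=\frac12\|z_e\|^2$, the agents follow
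\begin{equation*}
\dot p=-\nabla V(p)+Bw,\quad
V(p)=\tfrac12\sum_{e}\kappa_e\big(r_e(p)-r_e(p^*)\big)^2,
\end{equation*}
where $B=\be_i\otimes I_2$. We linearize at $p^*$ and measure the displacement of agent $i$, which gives
\begin{equation}\label{eq:lti}
\dot x=-Kx+Bw,\qquad y=B^\top x .
\end{equation}
With $z_e$ now evaluated at $p^*$, the stiffness matrix is
\begin{equation}\label{eq:K}
K=\sum_{e\in\Ecal}b_eb_e^\top\otimes Q_e,\qquad Q_e=\kappa_ez_ez_e^\top .
\end{equation}
The \emph{response} of $\Fcal$ is the $2\times2$ transfer matrix
\begin{equation*}
H(s)=B^\top(sI+K)^{-1}B .
\end{equation*}

\begin{defn}[Generic and Equivalent Formations]
A formation is \emph{generic} if $(p^*,\kappa)$ is generic. Formations $\Fcal$ and $\Fcal'$ are \emph{equivalent} if, after the agents are relabeled, $\Gcal'=\Gcal$, $i'=i$, and
\[
p'^*_j=\alpha p_j^*+\xi,\qquad \kappa'_e=\kappa_e/\alpha^2
\]
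for some $\alpha\ne0$ and $\xi\in\RR^2$.
\end{defn}

Equivalent formations have the same matrix $K$, so no experiment on \eqref{eq:lti} can separate them. The problem is to decide whether equal responses force equivalence. The number of agents, the graph, the positions and the gains are all unknown.

\section{Geometric Characterization of Formations with Equal Responses}

We first expand the response over subsets of links and study the terms of the expansion. We then show that the response map has no folds, and use this to compare two formations.

\subsection{Algebraic Foundations of the Response}

Let $\Qcal$ be the set of tuples $Q=(Q_e)_{e\in\Ecal}$ of positive semidefinite $2\times2$ matrices of rank one. It is a connected real analytic manifold of dimension $2m$. Formula \eqref{eq:K} defines $K$ and $H$ on all of $\Qcal$, whether or not $Q$ comes from a configuration. Where no link is vertical, we use as coordinates the \emph{weights} $q_e>0$ and the \emph{slopes} $t_e$, so that
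\[
K=\sum_e q_e\rho_e\rho_e^\top,\qquad \rho_e=b_e\otimes(1,t_e)^\top .
\]
We call the $\rho_e$ the \emph{rows}, and we call $Q$ generic if $(q,t)$ is generic.

A generic minimally rigid formation has generic $Q$. Indeed, $dt_e$ is a nonzero multiple of $\langle Jz_e,dz_e\rangle$, so the map $p^*\mapsto t$ has the same rank $m$ as $R(p^*)$. Also, $q_e$ is $\kappa_e$ times a nonzero polynomial in $p^*$.

For $S\subseteq\Ecal$, let $\gamma_S$ be the Gram determinant of the rows in $S$, and let $P_S$ be the orthogonal projection onto their orthogonal complement. Put
\[
M_S=B^\top P_SB,\qquad C_S=(\gamma_S,\gamma_SM_S)\in\RR^4 .
\]
The symmetric matrix $M_S$ is the \emph{mobility} of agent $i$ when the links in $S$ are rigid bars and the others are absent. It depends only on the slopes in $S$. The vector $C_S$ is polynomial in these slopes, since $\gamma_S\,x^\top P_Sx$ is the Gram determinant of $x$ together with the rows in $S$.

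The next identity is a Cauchy--Binet expansion of a kind familiar from weighted least squares \citep{bental1990}.

\begin{lem}[Expansion of the Response]\label{lem:expansion}
We have
\begin{equation*}
\det(I+K/s)\,\big(1,\,sH(s)\big)=\sum_{k=0}^m s^{-k}F_k,
\end{equation*}
where
\begin{equation}\label{eq:F}
F_k=\sum_{|S|=k}q^S\,C_S(t).
\end{equation}
\end{lem}
\begin{pf}
For any vectors $v_a$, the number $\det(I+\sum_av_av_a^\top)$ is the sum of the Gram determinants of all subfamilies. For $s>0$, apply this to the vectors $\sqrt{q_e/s}\,\rho_e$ to obtain the first component. Adjoining one more vector $x$ increases the left side by $\det(I+K/s)\,x^\top(I+K/s)^{-1}x$. It increases the right side by $\sum_Ss^{-|S|}q^S\gamma_S\,x^\top P_Sx$. Now take $x\in\image B$. \qed
\end{pf}

We call $F=(F_1,\dots,F_m):\Qcal\to\RR^{4m}$ the \emph{response map}. It is polynomial over $\QQ$ in the entries of $Q$. The first component $\sigma_k$ of $F_k$ is the $k$th elementary symmetric function of the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $K$.

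\begin{lem}[Separated Scales]\label{lem:scales}
Consider a sequence of real matrices $\sum_{e=1}^mq_ev_ev_e^\top$ with $q_1\ge\dots\ge q_m>0$ and $v_e\to\bar v_e$. If $\bar v_1,\dots,\bar v_k$ are independent, then $\lambda_k\asymp q_k$. If also $\lambda_{k+1}/\lambda_k\to0$, then the spectral projection $\Pi_k$ for the eigenvalues below $\lambda_k$ tends to the orthogonal projection onto $\{\bar v_1,\dots,\bar v_k\}^\perp$.
\end{lem}
\begin{pf}
The matrix dominates $q_k\sum_{e\le k}v_ev_e^\top$, and it lies within $O(q_k)$ of a matrix of rank less than $k$. Hence $\lambda_k\asymp q_k$. For $e\le k$ we have $q_e\|\Pi_kv_e\|^2\le\lambda_{k+1}=o(q_k)$. Every limit of $\Pi_k$ is therefore an orthogonal projection of corank $k$ that annihilates $\bar v_1,\dots,\bar v_k$. \qed
\end{pf}

\subsection{Geometry of the Mobility Matrices}

For the rest of Section 4, $\Gcal$ is minimally rigid and $n\ge3$. A set $S\subseteq\Ecal$ is \emph{rooted} if it is empty or forms a connected graph containing $i$. A numbering of the links is rooted if every $[k]$ is rooted. For $f\notin S$, define the $2\times2$ matrix
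\[
L_{S,f}=B^\top P_S(b_f\otimes I_2),
\]
which does not depend on $t_f$. Also put $W_{S,f}=P_S(b_f\otimes\RR^2)$.

\begin{lem}[Adding One Link]\label{lem:one}
Let $f\notin S$. For generic slopes the following hold.
\begin{enumerate}
\item[(i)] The rows in $S$ and the two columns of $b_f\otimes I_2$ are independent.
\item[(ii)] $L_{\Ecal-f,f}$ is invertible.
\item[(iii)] If $S$ is rooted, then $L_{S,f}\ne0$ if and only if $S+f$ is rooted. In that case the first row of $L_{S,f}$ is nonzero and $\partial M_{S+f}/\partial t_f\ne0$.
\end{enumerate}
Moreover, $\partial M_{S+f}/\partial t_f\ne0$ at all real slopes for which the vectors in (i) are independent and $L_{S,f}$ is invertible.
\end{lem}
\begin{pf}
To prove a generic nonvanishing statement it suffices to find one choice of slopes at which it holds. By (R2), $S$ splits as $T_1\cup T_2$ with each $T_a+f$ a forest. Give $T_1$ slope $1$ and $T_2$ slope $-1$. In the orthogonal basis $(1,\pm1)$ the two coordinates decouple. Incidence vectors of a forest are independent, which gives (i).

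On coordinate $a$, the projection $P_S$ averages over the components of $T_a$. Thus $L_{S,f}$ is diagonal in this basis. Its $a$th entry is nonzero exactly when the component of $i$ in $T_a$ contains an end of $f$. This gives (ii).

If $S+f$ is rooted, first move links from $T_2$ to $T_1$ until $T_1+f$ is a spanning tree of the graph $S+f$. The first diagonal entry is then nonzero, and hence so is the first row in the standard basis. If $S$ is rooted and $S+f$ is not, then $f$ meets neither $S$ nor $i$, and $L_{S,f}=0$.

Finally, $M_{S+f}=M_S-(B^\top\phi)(B^\top\phi)^\top$, where $\phi=P_S\rho_f/\|P_S\rho_f\|$. Under (i), $\phi$ moves with nonzero speed on the unit circle of the plane $W_{S,f}$ as $t_f$ varies. The derivative of $M_{S+f}$ vanishes only if $B^\top$ annihilates $\phi$ or its perpendicular in that plane. This happens for finitely many $t_f$ if $L_{S,f}\ne0$, and never if $L_{S,f}$ is invertible. \qed
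\end{pf}

For a rooted numbering and generic $t$, part (iii) shows that $(t_1,\dots,t_k)\mapsto(M_{[1]},\dots,M_{[k]})$ has a triangular, injective differential. The next lemma will allow us to omit one matrix from such a list.

\begin{lem}[Adding Two Links]\label{lem:two}
Let $S$ and $S+g$ be rooted, with $g\notin S$ and $S+g\ne\Ecal$. There is a link $f\notin S+g$ such that $S+f$ is rooted and, for generic slopes, the derivatives of $M_{S+g+f}$ with respect to $t_g$ and $t_f$ are linearly independent.
\end{lem}
\begin{pf}
We first choose $f\notin S+g$ with
\begin{equation}\label{eq:choice}
L_{S,f}\ne0,\qquad \image L_{S,g}+\image L_{S,f}=\RR^2 .
\end{equation}
If $L_{S,g}$ is invertible, take any $f\notin S+g$ with $S+f$ rooted. One exists because $\Gcal-g$ is connected. Otherwise $L_{S,g}$ has rank one. The plane $W_{\Ecal-g,g}$ is fixed by $P_S$, and it lies in the span of the rows in $S$ and the spaces $b_e\otimes\RR^2$ with $e\notin S$. Applying $B^\top P_S$ and Lemma~\ref{lem:one}(ii) gives $\sum_{e\notin S}\image L_{S,e}=\RR^2$. So \eqref{eq:choice} can be met, and $S+f$ is rooted by Lemma~\ref{lem:one}(iii). From here on the roles of $f$ and $g$ are symmetric.

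Write $W_e=W_{S,e}$, $u=P_S\rho_g\in W_g$ and $v=P_S\rho_f\in W_f$. By \eqref{eq:choice} and $L_{S,g}\ne0$, the vectors $B^\top u$ and $B^\top v$ are independent for generic $t_g,t_f$. Lemma~\ref{lem:one}(i) gives $v\notin W_g$, so $\dim(W_g\cap W_f)\le1$. Let $V=W_g+W_f$. Then $(V\ominus W_g)+(V\ominus W_f)$ has codimension at most one in $V$. Since $B^\top$ has rank two on $V$, it is nonzero on one of these summands, say $V\ominus W_g$.

For generic $t_f$, it follows that $B^\top$ does not annihilate the component of $v$ orthogonal to $W_g$. Consider the three-dimensional space $U=W_g+\RR v$, which does not depend on $t_g$. The line $U\cap\ker B^\top$ is then not orthogonal to $W_g$, so for generic $t_g$ it is not orthogonal to $u$. Hence $B^\top$ is injective on $U\cap u^\perp$.

Let $u^\sharp,v^\sharp$ be the basis of $\operatorname{span}(u,v)$ dual to $u,v$. Let $\tilde u$ and $\tilde v$ be the components of $\partial u/\partial t_g$ and $\partial v/\partial t_f$ orthogonal to this span. Differentiating the projection onto $\operatorname{span}(u,v)$ gives, for $M=M_{S+g+f}$ and $a\in\RR^2$,
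\begin{align*}
a^\top(\partial M/\partial t_g)\,a&=-2\langle a,B^\top u^\sharp\rangle\langle a,B^\top\tilde u\rangle,\\
a^\top(\partial M/\partial t_f)\,a&=-2\langle a,B^\top v^\sharp\rangle\langle a,B^\top\tilde v\rangle .
\end{align*}
The vectors $v^\sharp$ and $\tilde u$ form a basis of $U\cap u^\perp$, so their images under $B^\top$ are independent. The images of $v^\sharp$ and $u^\sharp$ are independent too. For $a\ne0$ orthogonal to $B^\top v^\sharp$, the first expression is therefore nonzero and the second is zero. Since $\partial M/\partial t_f\ne0$ by Lemma~\ref{lem:one}(iii), the two derivatives are independent. \qed
\end{pf}

\subsection{Absence of Folds}

We now separate the scales of all weights except one, which may slide past the later ones. Fix a numbering and a link $g$. For $g-1\le k<m$, put $[k]^*=[k+1]-g$. For $g\le\ell<m$, define
\[
\Ccal_\ell=\{[k]:k<g\ \text{or}\ k>\ell\}\cup\{[k]^*:g\le k<\ell\}.
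\]
This is a chain with one set of every size except $\ell$. Either $[\ell]$ or $[\ell]^*$ completes it to a maximal chain.

Let $g\le j\le m$. A real slope vector $t$ is \emph{regular up to $j$} if the rows are independent, the map $(M_{[k]})_{k\le m}$ has injective differential at $t$, and for each $g\le\ell<j$,
\begin{enumerate}
\item[(a)] $(M_S)_{S\in\Ccal_\ell}$ has injective differential at $t$;
\item[(b)] $M_{[\ell]}(t)\ne M_{[\ell]^*}(t)$.
\end{enumerate}

\begin{lem}[Sliding Numberings]\label{lem:slide}
Suppose that links $1,\dots,g$ are chosen with $[1],\dots,[g]$ rooted. The choice extends to a rooted numbering for which generic slopes are regular up to $m$.
\end{lem}
\begin{pf}
For $\ell=g,\dots,m-1$, apply Lemma~\ref{lem:two} to $S=[\ell-1]^*$ and $g$, and give the resulting link the number $\ell+1$. All sets $[k]$ and $[k]^*$ are then rooted. Let $\dot t$ lie in the kernel of the differential in (a). Lemma~\ref{lem:one}(iii) shows, one link at a time, that $\dot t$ vanishes on $[\ell-1]^*$. Lemma~\ref{lem:two}, applied to $M_{[\ell+1]}$, gives $\dot t_g=\dot t_{\ell+1}=0$. Lemma~\ref{lem:one}(iii) handles the remaining links. Property (b) holds because $M_{[\ell]}$ depends on $t_g$ and $M_{[\ell]^*}$ does not. \qed
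\end{pf}

Allow complex weights $q_e=\exp\omega_e$ in \eqref{eq:F}. Let $\Dcal_\Delta^j\subset\CC^m$ be the convex open set on which
\[
\operatorname{Re}(\omega_e-\omega_f)>\Delta
\]
for all pairs $e<f$, except the pairs with $e=g$ and $f\le j$. Call $S$ \emph{leading} if $S=[k]$ for some $k$, or $S=[k]^*$ with $g\le k<j$. Any other set contains some $f$ and omits some $e$ for which the inequality is imposed. With $N_k(\omega)=\max_{|S|=k}|q^S|$, we thus have on $\Dcal_\Delta^j$
\begin{equation}\label{eq:small}
|q^S|\le\exp(-\Delta)\,N_{|S|}(\omega)\quad\text{if $S$ is not leading}.
\end{equation}
We measure a vector $Y=(Y_1,\dots,Y_m)\in\CC^{4m}$ by $\|Y\|_\omega=\max_k\|Y_k\|/N_k(\omega)$.

\begin{lem}[Uniform Immersion]\label{lem:uniform}
Let $t$ be regular up to $j$. There are $\Delta,\varepsilon>0$ such that, in the coordinates $(\omega,t)$,
\[
\|dF(v)\|_\omega\ge\varepsilon\|v\|
\quad\text{for all }\omega\in\Dcal_\Delta^j,\ v\in\CC^{2m}.
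\]
\end{lem}
\begin{pf}
Otherwise there is a sequence with $\Delta\to\infty$, $\|v\|=1$ and $\|dF(v)\|_\omega\to0$. Along a subsequence, $v\to(\dot\omega,\dot t)\ne0$ and $q^S/N_{|S|}\to\alpha_S$. For every $k$,
\begin{equation}\label{eq:limit}
\sum_{|S|=k}\alpha_S\big(\dot\omega(S)\,C_S+dC_S(\dot t)\big)=0 .
\end{equation}
Say that $S$ survives if $\alpha_S\ne0$. Some set of each size survives, and by \eqref{eq:small} only leading sets do. If $S$ is the only survivor of its size, then \eqref{eq:limit} gives $dM_S(\dot t)=0$, because $C_S=\gamma_S(1,M_S)$.

If $j=g$, the survivors are the sets $[k]$, so $\dot t=0$. Let $j>g$. We have $q^{[k]^*}/q^{[k]}=q_{k+1}/q_g$, and each of these ratios is negligible compared with the preceding one. Hence there is an $\ell$, with $g\le\ell<j$, such that the survivors of sizes other than $\ell$ form $\Ccal_\ell$. By (a), again $\dot t=0$.

By (b), two survivors of the same size have independent vectors $C_S$. So \eqref{eq:limit} gives $\dot\omega(S)=0$ for every survivor. The survivors contain a maximal chain, whence $\dot\omega=0$, a contradiction. \qed
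\end{pf}

\begin{prop}[No Folds]\label{prop:nofold}
Let $\Bcal\subset\Qcal$ be the set on which $\rank K<m$ or $dF$ is not injective. Then $\dim\Bcal\le2m-2$.
\end{prop}
\begin{pf}
The set $\Bcal$ is invariant under a common rotation of all $Q_e$, so we may work in the chart $(q,t)$. By Lemmas~\ref{lem:slide} and~\ref{lem:uniform}, the maximal minors of $dF$ do not all vanish. Let $h\in\QQ[q,t]$ be their greatest common divisor. Their common zeros outside $\{h=0\}$ have codimension at least two.

We claim that $h$ is a monomial in $q$ times a polynomial $h_0(t)$. Suppose that an irreducible factor $h_1$ involves some weight and is not a multiple of a weight. In some rooted numbering, let $q_g$ be the first weight that occurs in $h_1$. Renumber the later links by Lemma~\ref{lem:slide}, and fix a generic $t$. Choose $q_{g+1},\dots,q_m$ widely separated, and such that the leading and constant coefficients of $h_1$ in $q_g$ are nonzero. Let $q_g\ne0$ be a complex root. As $h_1$ does not involve $q_1,\dots,q_{g-1}$, these can be chosen afterwards, as large and as separated as we wish. This produces a zero of $h$ in $\Dcal_\Delta^m$ for any $\Delta$, contrary to Lemma~\ref{lem:uniform}. The claim follows.

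It remains to treat the set $Z$ of real $t$ at which $h_0(t)=0$ or the rows are dependent. Fix $f\in\Ecal$ and, using (R2), a rooted numbering with $f$ last. By Lemma~\ref{lem:one}, there is a nonzero polynomial $\chi_f$, not involving $t_f$, such that $\chi_f(t)\ne0$ implies three things: the vectors in Lemma~\ref{lem:one}(i) are independent for $S=\Ecal-f$; $L_{\Ecal-f,f}$ is invertible; and $\partial M_{[k]}/\partial t_k\ne0$ for $k<m$. The last assertion of Lemma~\ref{lem:one} then covers $k=m$. Lemma~\ref{lem:uniform}, with $j=g$, shows that $dF$ is injective at $(q,t)$ for some $q$, and so $t\notin Z$. Thus every $\chi_f$ vanishes on $Z$. These polynomials have no nonconstant common factor, so $Z$ has codimension at least two. \qed
\end{pf}

\subsection{Continuation of a Competing Formation}

We can now compare two formations. The first step shows that they have the same size.

\begin{prop}[Size of a Competitor]\label{prop:size}
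Let $\Fcal$ be generic and minimally rigid.
\begin{enumerate}
\item[(i)] $K$ has $m$ distinct nonzero eigenvalues, and their unit eigenvectors $\phi_k$ satisfy $\beta_k:=B^\top\phi_k\ne0$.
\item[(ii)] Let $\Fcal'$ have the same response, and suppose that it has at most $m$ links or is minimally rigid. Then $\Fcal'$ is minimally rigid with $n$ agents, $F'(Q')=F(Q)$, and $Q'$ is generic and algebraic over $\QQ(Q)$.
\end{enumerate}
\end{prop}
\begin{pf}
(i) The claim says that $\tr H$ has $m$ nonzero poles. By Lemma~\ref{lem:expansion} this is the nonvanishing of a resultant, so one example suffices. Take a rooted numbering and generic slopes, and let $q_{k+1}/q_k\to0$. By Lemma~\ref{lem:scales} the eigenvalues separate, and $\beta_k\beta_k^\top\to M_{[k-1]}-M_{[k]}$. This limit is nonzero by Lemma~\ref{lem:one}(iii).

(ii) The residue of $H$ at zero is $M_\Ecal=I_2/n+vv^\top$, where $v$ is the $i$th block of the unit rotation about the centroid \citep[cf.][]{casspi2026}. Its smaller eigenvalue is $1/n$. A minimally rigid $\Fcal'$ therefore has $n$ agents. So in both cases $\Fcal'$ has at most $m$ links.

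By (i), $K'$ has the $m$ nonzero eigenvalues of $K$. Hence $\Fcal'$ has exactly $m$ links, its rigidity matrix has independent rows, and $F'(Q')=F(Q)$. This common value has transcendence degree $2m$ by Proposition~\ref{prop:nofold}. Thus $Q'$ is generic and algebraic over $\QQ(Q)$.

By (R1), $n'\ge n$. The identity $\det(M'_{\Ecal'}-I_2/n)=0$ holds at generic slopes, and hence wherever the rows are independent. Split $\Ecal'$ into a spanning tree and a forest, with slopes $1$ and $-1$. Then $M'_{\Ecal'}$ has eigenvalues $1/n'$ and $1/n_2$, where $n_2$ is the size of the component of $i'$ in the forest. The forest has $2n-2-n'\le n-2$ links, so $n_2<n$. Therefore $n'=n$. \qed
\end{pf}

Until the end of the section, $(Q,Q')$ is a pair as in Proposition~\ref{prop:size}(ii). The preceding results apply to both $\Gcal$ and $\Gcal'$.

\begin{prop}[Competitors Stay Real]\label{prop:real}
For every generic $\hat Q\in\Qcal$ there is a $\hat Q'\in\Qcal'$ such that $(\hat Q,\hat Q')$ is conjugate to $(Q,Q')$.
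\end{prop}
\begin{pf}
The map $F'$ is proper over $\{\sigma_m>0\}$. Indeed, $\sigma_1=2\sum_e\tr Q'_e$ bounds $Q'$, and $\sigma_m$ vanishes if some $Q'_e$ does. By Proposition~\ref{prop:nofold} for both graphs, and because $F$ is an immersion off $\Bcal$, the set
\[
\Sigma=\Bcal\cup F^{-1}\big(F'(\Bcal')\big)
\]
has codimension at least two. It is closed by properness. It is semialgebraic and defined over $\QQ$, so it contains no generic point. Join $Q$ to $\hat Q$ by a path outside $\Sigma$. We show that the branch through $(Q,Q')$ continues analytically along this path.

Let $x$ be a point of the path. The fiber of $F'$ over $F(x)$ is compact and consists of points at which $F'$ is an immersion, so it is finite. Choose disjoint neighborhoods $U'_a$ of its points on which $F'$ is an embedding. By properness, there is a neighborhood $V$ of $F(x)$ such that $F'^{-1}(V)\subseteq\bigcup_aU'_a$ and each $F'(U'_a)\cap V$ is a closed analytic submanifold of $V$. Let $U$ be a connected neighborhood of $x$ with $F(U)\subseteq V$.

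Consider an analytic germ $\psi$ at a point of $U$ with $F'\circ\psi=F$. It takes values in one $U'_a$, so $F$ maps an open subset of $U$ into $F'(U'_a)$. By the identity theorem, $F$ maps all of $U$ there. Hence $\psi$ extends to $U$ as $(F'|_{U'_a})^{-1}\circ F$.

Finitely many such neighborhoods cover the path, so the branch reaches $\hat Q$. Analytic continuation preserves polynomial relations, which proves the claim. \qed
\end{pf}

Because the competitor is real, we can control it at separated scales.

\begin{lem}[The Competitor at Separated Scales]\label{lem:corner}
Fix a rooted numbering of $\Ecal$ and a generic $t$. There are a numbering of $\Ecal'$, a generic $t'$, constants $c_e>0$, and a sequence of pairs $\big((\hat q,t),(\hat q',\hat t')\big)$ conjugate to $(Q,Q')$, such that
\[
\hat q_{k+1}/\hat q_k\to0,\qquad \hat t'\to t',\qquad \hat q'_e/\hat q_e\to c_e,
\]
and $c^{[k]}C'_{[k]}(t')=C_{[k]}(t)$ for all $k$.
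\end{lem}
\begin{pf}
Choose generic points $(\hat q,t)$ with $\hat q_{k+1}/\hat q_k\to0$, and take partners $\hat Q'$ from Proposition~\ref{prop:real}. Pass to a subsequence on which the directions of the $\hat Q'_e$ converge and their traces keep a fixed order. Number $\Ecal'$ by decreasing trace.

The matrices $K$ and $K'$ have the same eigenvalues, and $\lambda_{k+1}/\lambda_k\to0$ for $k\le m$ by Lemma~\ref{lem:scales}. They also satisfy $B^\top\Pi_kB=B'^\top\Pi'_kB'$, since these matrices are sums of residues of the common response.

We show by induction that the first $k$ limit directions have finite, algebraically independent slopes. Assume this for $k-1$. By Lemma~\ref{lem:one}(i), the first $k$ limit rows of $\Gcal'$ are independent, whatever the $k$th direction is. Lemma~\ref{lem:scales}, applied to both sequences, gives $M'_{[\ell]}=M_{[\ell]}(t)$ for $\ell\le k$ at the limit directions. The right sides together have transcendence degree $k$. The left sides are rational functions of the first $k$ directions. These directions are therefore generic, which completes the induction.

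Lemma~\ref{lem:scales} now gives $\hat q'_k\asymp\lambda_k\asymp\hat q_k$. By \eqref{eq:F}, $\sigma_k$ is asymptotic both to $\hat q^{[k]}\gamma_{[k]}(t)$ and to $\hat q'^{[k]}\gamma'_{[k]}(t')$. Hence the ratios $\hat q'_e/\hat q_e$ converge, and their limits satisfy the stated identity. \qed
\end{pf}

\subsection{Recovery of the Graph and the Shape}

Write $D_eF=q_e\,\partial F/\partial q_e$, which is polynomial in the entries of $Q$. The next result says that each link of $\Fcal$ acts on the response exactly as some link of $\Fcal'$ does.

\begin{prop}[Links Correspond to Links]\label{prop:links}
For each $e\in\Ecal$ there is an $e'\in\Ecal'$ with
\begin{equation}\label{eq:match}
D_eF(Q)=D_{e'}F'(Q').
\end{equation}
\end{prop}
\begin{pf}
We use induction along a rooted numbering. Suppose that \eqref{eq:match} is known for all $e<g$. Renumber the links after $g$ by Lemma~\ref{lem:slide}, and take the data of Lemma~\ref{lem:corner}. Put $\tilde C_S(\tau)=c^SC'_S(t'+\tau)$. For $\omega\in\CC^m$, consider the following equations in $\delta=(\zeta,\tau)\in\CC^{2m}$, one for each $k$:
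\begin{equation}\label{eq:star}
\sum_{|S|=k}q^S\exp(\zeta(S))\,\tilde C_S(\tau)=\sum_{|S|=k}q^SC_S(t).
\end{equation}
They say that $F'$, at weights $c_eq_e\exp\zeta_e$ and slopes $t'+\tau$, equals $F(q,t)$. We prove two statements for $j=g,\dots,m$.
\begin{enumerate}
\item[$(A_j)$] $\tilde C_S(0)=C_S(t)$ for every leading set $S$ of $\Dcal^j_\Delta$.
\item[$(B_j)$] For all large $\Delta$, \eqref{eq:star} has a holomorphic solution $\delta(\omega)$ on $\Dcal_\Delta^j$ that is uniformly $O(\exp(-\Delta))$. Near every sufficiently late pair of Lemma~\ref{lem:corner}, it coincides with the branch through that pair.
\end{enumerate}
Statement $(A_g)$ is part of Lemma~\ref{lem:corner}.

\emph{Step 1: $(A_j)$ implies $(B_j)$.}
By $(A_j)$, $M'_S(t')=M_S(t)$ for all leading sets. Both $t$ and $t'$ are generic, so the ranks of the corresponding differentials are transcendence degrees and therefore agree. Thus $t'$ is regular up to $j$ for $\Gcal'$, and Lemma~\ref{lem:uniform} applies to $F'$. The fixed factors $c_e$ change only its constants.

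For $\|\delta\|\le1$, the second derivatives in $\delta$ of the left side of \eqref{eq:star} are bounded in $\|\cdot\|_\omega$, uniformly in $\omega$. So there is an $r>0$ such that, on $\|\delta\|\le r$, the left side is an immersion that expands distances by at least a fixed positive factor, for all $\omega\in\Dcal_\Delta^j$. At $\delta=0$ the two sides differ by $O(\exp(-\Delta))$ in this norm, by $(A_j)$ and \eqref{eq:small}. Hence there is at most one solution in this ball. It is $O(\exp(-\Delta))$, and so lies in the ball of radius $r/2$ when $\Delta$ is large.

Let $\Lambda\subseteq\Dcal_\Delta^j$ be the set on which this solution exists. By compactness and uniqueness, $\Lambda$ is closed and the solution is continuous on it. Near each of its points, $\Lambda$ is the preimage under $F(\cdot,t)$ of a complex submanifold, namely the image under $F'$ of a small ball. So $\Lambda$ is an analytic subset. The pairs of Lemma~\ref{lem:corner} give solutions with $\delta\to0$, at points that eventually lie in $\Dcal_\Delta^j$. Their branches extend holomorphically, so $\Lambda$ has interior points. As $\Dcal_\Delta^j$ is connected, $\Lambda=\Dcal_\Delta^j$. The solution is holomorphic because it is obtained by inverting a local embedding.

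\emph{Step 2: $(A_j)$ and $(B_j)$ imply $(A_{j+1})$ for $j<m$.}
The only new leading set is $[j]^*$. Fix $0<z<\exp(-\Delta)$. Take positive weights that decrease in the order of the numbering, except that $g$ is moved to just before $j+1$. Keep $q_{j+1}/q_g=z$, and let all other consecutive ratios tend to zero. Along a subsequence, $\delta$ tends to some $(\zeta,\tau)=O(\exp(-\Delta))$. Dividing \eqref{eq:star} by $N_k$ for $k\ne j$ gives
\[
\exp(\zeta(S))\,\tilde C_S(\tau)=C_S(t)=\tilde C_S(0),\qquad S\in\Ccal_j .
\]
The sets in $\Ccal_j$ are covered by $(A_j)$. As in Step 1, $(M'_S)_{S\in\Ccal_j}$ thus has injective differential at $t'$. For large $\Delta$ this forces $\tau=0$, and then $\exp(\zeta(S))=1$ on $\Ccal_j$.

In particular this holds for $[j-1]^*$ and $[j+1]$, which differ by the links $g$ and $j+1$. With $\eta=\exp\zeta_g$, the equation for $k=j$ therefore becomes
\[
\eta\,C_{[j]}+z\eta^{-1}\tilde C_{[j]^*}(0)=C_{[j]}+z\,C_{[j]^*},
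\]
that is,
\[
\tilde C_{[j]^*}(0)=\eta\,C_{[j]^*}+z^{-1}\eta(1-\eta)\,C_{[j]} .
\]
The left side does not depend on $z$, and the two vectors on the right are independent by (b). So neither $\eta$ nor $z^{-1}\eta(1-\eta)$ depends on $z$. Hence $\eta=1$, which gives $(A_{j+1})$.

\emph{Step 3: the link $g$.}
We now have a bounded holomorphic solution $\delta$ on $\Dcal_\Delta^m$. Let $e<g$. The relation \eqref{eq:match} holds along every conjugate branch. Differentiate \eqref{eq:star} in $\omega_e$ near a late pair, and use the injectivity of $dF'$. This gives $\partial\delta/\partial\omega_e=(\be_{e'}-\be_e,0)$ there, and hence everywhere. The domain is invariant under imaginary translations and $\delta$ is bounded, so this constant is zero.

Thus $\delta$ depends only on $\omega_g,\dots,\omega_m$. The projection of $\Dcal_\Delta^m$ to these coordinates places no restriction on $\omega_g$. As a function of $\omega_g$, therefore, $\delta$ is entire and bounded, and by Liouville's theorem it is constant. Differentiating \eqref{eq:star} in $\omega_g$ gives $D_gF=D_gF'$ at a pair conjugate to $(Q,Q')$. This is a polynomial relation over $\QQ$, so it holds at $(Q,Q')$. \qed
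\end{pf}

We can now state the main result.

\begin{thm}[One Agent Determines the Formation]\label{thm:main}
Let $\Fcal$ be a minimally rigid planar formation with $n\ge3$ agents and generic positions and gains, actuated and measured at any agent. Let $\Fcal'$ be any planar formation with the same response that has at most $2n-3$ links or is minimally rigid. Then $\Fcal'$ is equivalent to $\Fcal$.
\end{thm}
\begin{pf}
Propositions~\ref{prop:size} and~\ref{prop:links} apply. Write $Q_e=a_ea_e^\top$ and $\hat\rho_e=b_e\otimes a_e$. Since $H$ is a function of $F$, relation \eqref{eq:match} gives $D_eH=D_{e'}H'$. Here $D_eH=-h_eh_e^\top$, with
\[
h_e(s)=B^\top(sI+K)^{-1}\hat\rho_e=\sum_{k=1}^m\frac{\beta_k\langle\phi_k,\hat\rho_e\rangle}{s+\lambda_k}.
\]
So $h'_{e'}=\pm h_e$. Choose the signs of the $\phi'_k$ so that $\beta'_k=\beta_k$. Because $\beta_k\ne0$, the isometry $\phi_k\mapsto\phi'_k$ maps $\hat\rho_e$ to $\pm\hat\rho'_{e'}$. The $\hat\rho_e$ are independent, so $e\mapsto e'$ is a bijection. We identify $e'$ with $e$ and absorb the sign into $a'_e$. Then
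\begin{equation}\label{eq:gram}
\begin{aligned}
\langle b'_e,b'_f\rangle\langle a'_e,a'_f\rangle&=\langle b_e,b_f\rangle\langle a_e,a_f\rangle,\\
\langle\be_{i'},b'_e\rangle\,a'_e&=\langle\be_i,b_e\rangle\,a_e .
\end{aligned}
\end{equation}

\emph{Directions.} The case $e=f$ gives $\|a'_e\|=\|a_e\|$. Both tuples are generic, so within each no two directions are orthogonal. Hence two links are adjacent in $\Gcal'$ exactly when they are adjacent in $\Gcal$. Let $\theta_e$ be the angle of $a_e$ modulo $\pi$. For adjacent links, \eqref{eq:gram} gives
\[
\theta'_e-\theta'_f=\epsilon_{ef}(\theta_e-\theta_f),\qquad\epsilon_{ef}=\pm1 .
\]
Sum these equations around a cycle of the line graph of $\Gcal$. The numbers $\exp(2\sqrt{-1}\,\theta_e)$ are algebraically independent, so the coefficient of each $\theta_e$ must vanish. All signs on the cycle are therefore equal.

By (R2) the line graph is 2-connected, so any two of its edges lie on a common cycle, and all signs agree. Agent $i$ has at least two links, and on these $\theta'_e=\theta_e$ by \eqref{eq:gram}. The common sign is thus $+1$, and $Q'_e=Q_e$ for all $e$.

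\emph{Graph.} Reverse $a'_e$ and $b'_e$ together where necessary, so that $a'_e=a_e$. By \eqref{eq:gram}, the families $\{\be_i,b_e\}$ and $\{\be_{i'},b'_e\}$ have the same Gram matrix. So an orthogonal matrix $O$ maps the first to the second. Suppose that $O\be_j=\be_{j'}$ and $b_e=\pm(\be_j-\be_\ell)$. Then $b'_e$ has the entry $\pm1$ at $j'$, so $O\be_\ell$ is the basis vector of the other end of $e$ in $\Gcal'$. By connectivity, $O$ is a permutation matrix. It defines an isomorphism $\Gcal\to\Gcal'$ that takes $i$ to $i'$.

\emph{Shape.} After this relabeling, corresponding links are parallel. By (R3), $p'^*_j=\alpha p^*_j+\xi$. Finally, $Q'_e=Q_e$ gives $\alpha\ne0$ and $\kappa'_e=\kappa_e/\alpha^2$. \qed
\end{pf}

If a single gain or a single desired distance is known, then $|\alpha|=1$, and all inter-agent distances are determined.

\begin{rem}[Some Sparsity Is Necessary]
The response of an infinitesimally rigid formation is fixed by the $6n-9$ numbers in the pairs $(\lambda_k,\beta_k)$. On a graph with $m$ links, the equivalence classes form a family of dimension $m+2n-3$. For $m>4n-6$, a generic infinitesimally rigid formation therefore shares its response with a continuum of inequivalent ones.
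\end{rem}

\section{Dynamic Implications}

We now turn to the experiment considered by \citet{casspi2025}. An impulse $w_0\in\RR^2$ at agent $i$ sets $x(0^+)=Bw_0$, after which \eqref{eq:lti} evolves freely. They analyze the steady state. The transient of the disturbed agent turns out to determine the whole formation.

\begin{cor}[One Impulse Suffices]\label{cor:impulse}
Let $\Fcal$ be as in Theorem~\ref{thm:main}, and let $w_0$ lie outside the $2n-3$ lines $\beta_k^\perp$. Let $\Fcal'$ be a planar formation with at most $2n-3$ links. If the outputs of $\Fcal$ and $\Fcal'$ after the impulse $w_0$ agree on some open time interval, then $\Fcal'$ is equivalent to $\Fcal$.
\end{cor}
\begin{pf}
The outputs are analytic in time, so $H'w_0=Hw_0$. This vector has the nonzero residue $v_k=\beta_k\langle\beta_k,w_0\rangle$ at each $-\lambda_k$. Since $\rank K'\le2n-3$, the $\lambda_k$ are all the nonzero eigenvalues of $K'$, and they are simple. Hence
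\[
\beta'_k\beta_k'^\top=\frac{v_kv_k^\top}{\langle v_k,w_0\rangle}=\beta_k\beta_k^\top .
\]
The residues of a response sum to $I_2$, so $H'=H$, and Theorem~\ref{thm:main} applies. \qed
\end{pf}

The mechanical system $\ddot x=-Kx+Bw$ has transfer matrix $H(s^2)$. The same conclusions thus hold for the small vibrations of a generic minimally rigid planar truss of unit point masses and springs, tapped at one joint.

Corollary~\ref{cor:impulse} uses both coordinates of the output. Suppose that only the motion along the impulse is recorded. The data are then the scalar function $H_{11}$. Its $2m$ coefficients are the $\sigma_k$ and the $(1,1)$ entries $\nu_k$ of the matrix parts of the $F_k$.

\begin{prop}[One Scalar Channel Does Not Suffice]\label{prop:scalar}
Let $n\ge3$ and $m=2n-3$. There is a nonempty open set of coefficient vectors $(\sigma,\nu)\in\RR^{2m}$ with the following property. On every minimally rigid graph with $n$ nodes, and for every choice of $i$, each of these vectors is produced by at least $2^m$ minimally rigid formations with distinct tuples $Q$.
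\end{prop}
\begin{pf}
Fix a rooted numbering for each of the finitely many pairs $(\Gcal,i)$. We choose algebraically independent numbers $\eta_1,\dots,\eta_m>0$ in turn, and solve
\[
\big(M_{[k-1]}-M_{[k]}\big)_{11}=\eta_k
\]
for the $k$th direction. Suppose that the earlier slopes are generic. By Lemma~\ref{lem:one}, the left side is the square of a nonzero linear functional, evaluated on the unit circle of $W_{[k-1],k}$. For small $\eta_k$ there are thus two solutions, each with nonzero derivative. Both are generic, by a count of transcendence degrees. One small $\eta_k$ serves all pairs $(\Gcal,i)$ and all earlier solutions. We obtain $2^m$ generic slope vectors for each pair.

Put $\xi_1=q_1$, $\xi_k=q_k/q_{k-1}$ and $\sigma_0=\sigma_{-1}=1$. By \eqref{eq:F}, the map
\[
(\xi,t)\mapsto\big(\sigma_k\sigma_{k-2}/\sigma_{k-1}^2,\ \nu_k/\sigma_k\big)_{k\le m}
\]
is analytic near $\xi=0$ at each of these slope vectors. Its first entries are $\xi_k$ times positive functions, and its second entries equal $(M_{[k]})_{11}$ at $\xi=0$. It is therefore a local diffeomorphism at all these points, and it sends them to a common image. Nearby image points with positive first entries have preimages with positive weights, and they give the required open set.

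These preimages come from configurations. Take a vector $v$ that is orthogonal to all rows and is not a translation. The independence in Lemma~\ref{lem:one}(i), with $S=\Ecal-f$, persists near generic slopes. It shows that $v_j\ne v_\ell$ on every link $f=(j,\ell)$. So $p^*_j=Jv_j$ is a minimally rigid configuration with the given slopes, and positive gains produce the given weights. \qed
\end{pf}

In particular, the eigenvalues alone need not determine the graph or the shape.

\subsection{Case Study: Right Triangles}

The following example shows that genericity cannot be dropped from Theorem~\ref{thm:main}. Let $a_1,a_2$ be orthonormal, and place three agents at
\[
p_1^*=0,\qquad p_2^*=a_1\cos\varphi,\qquad p_3^*=a_2\sin\varphi,
\]
with $0<\varphi<\pi/2$. Link all pairs, choose $\kappa_e=\|z_e\|^{-2}$, and actuate agent 1. The unit vector $\mu=p_2^*+p_3^*$ points along the median from that agent.

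Let $\hat R$ have the rows $\hat\rho_e^\top$ for the links $12$, $13$ and $23$, and put $A=[a_1\ a_2]$. With suitable signs,
\[
\hat R\hat R^\top=\begin{pmatrix}2I_2&A^\top\mu\\ \mu^\top A&2\end{pmatrix},
\qquad B^\top\hat R^\top=\begin{pmatrix}A&0\end{pmatrix}.
\]
We have $sH=I_2-B^\top\hat R^\top(sI+\hat R\hat R^\top)^{-1}\hat RB$, so a Schur complement gives
\[
H(s)=\frac{s+1}{s(s+2)}\,(I_2-\mu\mu^\top)+\frac{s^2+3s+1}{s(s+1)(s+3)}\,\mu\mu^\top .
\]
The response depends only on $\mu$. For any $\varphi$ the frame $(a_1,a_2)$ can be rotated to keep $\mu$ fixed, so right triangles of all shapes share one response. Yet all three deformation modes appear in it, with poles at $-1$, $-2$ and $-3$. The absence of hidden deformations is therefore not enough to make a shape identifiable.

\section{Conclusion}

We showed that a minimally rigid planar formation with generic positions and gains is determined by the linear response of any one of its agents, up to relabeling, translation and scale, among connected planar formations with no more links. One impulse in almost any direction carries this information, although for $n\ge4$ the full list of desired distances does not. The key fact is that the response map has no folds, which keeps a competing formation real until its links can be compared one at a time. Open questions include the case of equal gains, graphs with between $2n-2$ and $4n-6$ links, formations in three dimensions, and stable reconstruction from noisy data.

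\end{document}
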